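\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Stable Spectrum-Blind Recovery of Unlocked Sources from Delta-Ramp Time Codes\\ above the Landau Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The delta-ramp encoder represents a signal $f$ by the instants at which the increasing function $\alpha t+f(t)$ crosses the levels $n\Delta$. We show that the dependence of these instants on the signal permits stable recovery of multiband signals as soon as the code rate $\alpha/\Delta$ exceeds the occupied bandwidth, which may be far below the Nyquist rate. We assume a bounded, bandlimited, stationary source that is unlocked, meaning that it is nonconstant and ergodic under the shift by $\Delta/\alpha$. The main result is an inequality for long windows on which the signal is statistically typical: the truncation error decays exponentially with the window length, and the noise gain is subexponential. The inequality persists when the band positions are unknown, provided the number of bands is bounded. Time codes with $b$ bits of precision then give, almost surely, an error of at most $2^{-(1-o(1))b}$ at any fixed time. For a nonconstant almost periodic signal whose frequency group contains no nonzero multiple of the code rate, the codes form a set of stable sampling for every compact spectrum of measure less than that rate. The proofs use the branch points of the inverse of $\alpha t+f(t)$. Apart from the truncation exponent, the constants are not explicit.
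\end{abstract}

\section{Introduction}
\IEEEPARstart{U}{niform} sampling at the Nyquist rate is governed by the highest frequency in a signal \cite{Shannon}. When the spectrum $S$ consists of several separated bands, the relevant lower bound is the much smaller Landau rate: stable recovery requires at least $|S|$ samples per second \cite{Landau}. Uniform samples taken near this rate generally alias. In this paper we prove that, under an ergodicity assumption, the delta-ramp encoder avoids aliasing in a stable way at every rate above the Landau rate. The irregularity that this requires is supplied by the signal itself.

Sampling near the Landau rate has mostly relied on patterns chosen in advance. Olevskii and Ulanovskii \cite{OU} constructed universal sampling sets, which are stable for every compact spectrum of measure less than their density. Matei and Meyer \cite{MM} proved that simple quasicrystals have this property, and uniqueness for arbitrary measurable spectra was recently obtained for such sets in \cite{BFLT}. When the band positions are unknown, multicoset sampling approaches the Landau rate for almost all signals \cite{FB}, whereas recovery of all signals requires twice that rate \cite{ME}. A recent multichannel converter aimed at the doubled rate is described in \cite{XW}. The use of external randomness to suppress aliasing goes back to \cite{SS}.

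In time encoding, the sampling pattern is produced by the input. The standard recovery theorem asks for a firing rate above the Nyquist rate \cite{LT}, and its extension to shift-invariant spaces in \cite{NKE} passes through the lowpass case. Bandpass signals with a known band have been treated with two encoders \cite{LXC} and with one \cite{Shao}. In the latter work uniqueness is inferred from the spacing of the firing times, which by itself does not exclude aliasing (see Section~\ref{sec:limits}).

The delta-ramp encoder was introduced by Mart\'inez-Nuevo, Lai, and Oppenheim \cite{MLO}, who interpreted its output as uniform samples of the inverse of $g(t)=\alpha t+f(t)$. They showed that $g^{-1}$ is analytic in a strip, and that its branch points prevent exact sinc interpolation. They also suggested, on the basis of simulations, that signal-dependent instants carry more information than general nonuniform ones. Our results give one precise form of that suggestion, and the branch points are what make them possible.

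The argument has two parts. In the first, we move the amplitude levels around a branch point. This replaces a sparse set of time codes by complex solutions of $g(z)=n\Delta$, and it forces an alias to vanish on more points than its bandwidth allows. The idea of deducing general position from monodromy is borrowed from Harris's uniform position principle for algebraic curves \cite{Harris}. Here ranks are replaced by von Neumann dimensions, which are controlled with Brown's subharmonicity argument \cite{Brown}. The second part turns this almost sure, qualitative statement into estimates for individual signals. We show that one function with exponentially small samples generates a space of such functions whose dimension is proportional to the window length. A trace count in the manner of \cite{Landau} excludes such a space.

Section~\ref{sec:model} describes the encoder and the sources. Section~\ref{sec:stable} contains the finite-window inequality and the resulting sampling theorems. Section~\ref{sec:blind} treats unknown band positions and finite timing precision, and Section~\ref{sec:limits} discusses the hypotheses. The proofs are in the appendices.

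We use the Fourier transform
\begin{equation}
\hat f(\xi)=\int_\R f(t)e^{-i2\pi\xi t}\,\mathrm{d}t,
\end{equation}
and call the support of the distribution $\hat f$ the spectrum of $f$. For a nonempty compact $S\subset\R$, we write $|S|$ for its measure and $S^\epsilon=S+[-\epsilon,\epsilon]$. The spaces $B_S$ and $PW_S\subset B_S$ consist of the bounded and the square-integrable functions with spectrum in $S$. Their elements are entire functions of exponential type.

\section{Encoder and Source Model}
\label{sec:model}

\subsection{Time Codes}
Let $\cB$ be the set of real signals that are bounded by $A$ and bandlimited to $\sigma$ rad/s. It is a compact metrizable space under locally uniform convergence. As in \cite{MLO}, we assume throughout that $\alpha>A\sigma$. By Bernstein's inequality, $g(t)=\alpha t+f(t)$ then satisfies $\alpha-A\sigma\le g'\le2\alpha$. The time codes $t_n=t_n(f)$ are defined by
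\begin{equation}
\alpha t_n+f(t_n)=n\Delta,\qquad n\in\Z.
\end{equation}
They depend continuously on $f$, and each of them reveals the sample $f(t_n)$. With the code rate $D=\alpha/\Delta$, we have
\begin{equation}
\label{eq:spacing}
|t_n-n/D|\le A/\alpha,\qquad t_{n+1}-t_n\ge1/(2D).
\end{equation}
Write $T_sf=f(\cdot+s)$ and $T=T_{1/D}$. Then $t_n(Tf)=t_{n+1}(f)-1/D$.

\subsection{Unlocked Sources}
A \emph{source} is a Borel probability measure $\mu$ on $\cB$ that is invariant under every $T_s$. Its spectrum $S_\mu$ is the smallest closed set containing the spectrum of almost every signal. We call $\mu$ \emph{unlocked} if almost every signal is nonconstant and $\mu$ is ergodic under $T$.

An ergodic source fails to be ergodic under $T$ exactly when its translation flow has an eigenfrequency in $D\Z\setminus\{0\}$, and there are only countably many eigenfrequencies. Hence a nonconstant ergodic source is unlocked for all but countably many $\Delta$. A nonconstant weakly mixing source is unlocked for every $\Delta$.

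For integers $m$ and $R\ge1$, the empirical law of $f$ on the window with center $m$ and radius $R$ is
\begin{equation}
\mu_{f,m,R}=\frac1{2R+1}\sum_{|j-m|\le R}\delta_{T^jf}.
\end{equation}
Limits and neighborhoods of laws refer to weak convergence. If $\mu$ is unlocked, Birkhoff's theorem gives $\mu_{f,m,R}\to\mu$ as $R\to\infty$, for almost every $f$ and every $m$. We use two stronger properties.
\begin{itemize}
\item A signal $f$ is \emph{uniformly typical} for $\mu$ if $\mu_{f,m,R}\to\mu$ uniformly in $m$.
\item The source \emph{averages quickly} if $\mu\{f:\mu_{f,0,R}\notin\cU\}=\mathcal O(R^{-3})$ for each neighborhood $\cU$ of $\mu$.
\end{itemize}

\subsection{Examples}
\label{sec:examples}
Let $f\in\cB$ be nonconstant and almost periodic in the sense of Bohr. Suppose that the group generated by its frequencies contains no nonzero integer multiple of $D$. The closure of the translates of $f$ is a compact group, on which $T$ is a uniquely ergodic rotation. Its Haar measure $\mu$ is therefore unlocked, $f$ is uniformly typical for $\mu$, and $S_\mu$ is the spectrum of $f$.

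A second example is a finite sum of modulated carriers,
\begin{equation}
\label{eq:qam}
f(t)=\re\sum_{j}e^{i2\pi(\xi_jt+\phi_j)}\sum_{k\in\Z}a_{jk}\,p_j(r_jt+s_j-k).
\end{equation}
The pulses $p_j$ are bandlimited Schwartz functions. The symbols $a_{jk}$ are bounded and identically distributed in $k$, the phases $\phi_j,s_j$ are uniform on $[0,1)$, and all these variables are independent. Suppose that the signals are nonconstant and lie in $\cB$, and that $D$, the $\xi_j$, and the $r_j$ are rationally independent.

Given the phases, a continuous functional of $T^mf$ is uniformly close to a function of boundedly many symbols near time $m/D$. Its conditional mean is a continuous function of the rotated phases. Weyl's theorem controls the averages of these means, and Hoeffding's inequality for finitely dependent variables controls the fluctuations. The probability that $\mu_{f,0,R}\notin\cU$ is thus exponentially small in $R$. This source is unlocked and averages quickly.

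\section{Stable Sampling by Time Codes}
\label{sec:stable}
We begin with the qualitative statement on which the estimates rest.

\begin{proposition}
\label{prop:alias}
Let $\mu$ be unlocked and let $S$ be compact with $|S|<D$. For $\mu$-almost every $f$, the only function in $B_S+\C f$ that vanishes at all the $t_n(f)$ is zero.
\end{proposition}

The proof is given in Appendix~\ref{app:alias}. This proposition says nothing about noise, about finitely many codes, or about any particular signal. The next theorem addresses all three.

\begin{theorem}
\label{thm:window}
Let $\mu$ be unlocked, let $S$ be compact, and let $\epsilon>0$ satisfy $|S^\epsilon|<D$. Put $c=\epsilon/(2D)$. For every $\eta>0$ there are a neighborhood $\cU$ of $\mu$ and a number $R_0$ with the following property. If $f\in\cB$, $R\ge R_0$, and $\mu_{f,m,R}\in\cU$, then
\begin{equation}
\label{eq:window}
|d(t)|\le e^{\eta R}\max_{|n-m|\le R}|d(t_n)|+e^{-cR}\|d\|_\infty
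\end{equation}
for all $d\in B_S$ and all $t$ with $|t-m/D|\le1/D$.
\end{theorem}

The proof is given in Appendix~\ref{app:window}. No relation is assumed between $S$ and the spectrum of $f$, and a suitable $\epsilon$ exists whenever $|S|<D$. The neighborhood $\cU$ does not shrink as $R$ grows, so the statistics of $f$ need only resemble those of $\mu$ to a fixed accuracy.

If every center $m$ has a typical window of moderate radius, the last term of (\ref{eq:window}) can be absorbed into the left side.

\begin{theorem}
\label{thm:lip}
Let $\mu$ be unlocked and let $S$ be compact with $|S|<D$.

(i) If $f$ is uniformly typical for $\mu$, there is a constant $C$ such that
\begin{align}
\|d\|_\infty&\le C\sup_n|d(t_n)|, && d\in B_S,\label{eq:sup}\\
\|d\|_2^2&\le C\sum_n|d(t_n)|^2, && d\in PW_S.\label{eq:frame}
\end{align}

(ii) If $\mu$ averages quickly, then for almost every $f$ there is a constant $C(f)$ such that, for all $d\in B_S$,
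\begin{equation}
\label{eq:local}
\sup_{|t|\le1/D}|d(t)|\le C(f)\sup_ne^{-\sqrt{|n|}}\,|d(t_n)|.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:lip}. The upper bound matching (\ref{eq:frame}) follows from (\ref{eq:spacing}), so in case (i) the usual frame iteration converges geometrically in $PW_S$. In case (ii), the Hahn--Banach theorem turns (\ref{eq:local}) into a sampling series $d(t)=\sum_na_n(t)d(t_n)$ for $|t|\le1/D$, with $|a_n(t)|\le C(f)e^{-\sqrt{|n|}}$.

\begin{corollary}
\label{cor:ap}
Let $f\in\cB$ be nonconstant and almost periodic, and suppose that its frequency group contains no nonzero integer multiple of $D$. Then its time codes form a universal sampling set: (\ref{eq:frame}) holds, with $C$ depending on $S$, for every compact $S$ with $|S|<D$.
\end{corollary}

This follows from Theorem~\ref{thm:lip} and Section~\ref{sec:examples}. For a single tone, the codes solve Kepler's equation
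\begin{equation}
\alpha t_n+a\sin(2\pi\xi_0t_n+\phi)=n\Delta,\qquad 0<2\pi\xi_0a<\alpha.
\end{equation}
For every phase $\phi$, they form a universal sampling set if and only if $\xi_0/D$ is irrational. The converse direction is shown in Section~\ref{sec:limits}.

\section{Spectrum-Blind Reconstruction}
\label{sec:blind}

\subsection{Unknown Band Positions}
Let $\mathcal C_{N,\beta}$ be the set of signals in $\cB$ whose spectrum can be covered by $N$ closed intervals of total length at most $\beta$. The difference of two such signals may occupy a bandwidth $2\beta$. For the sources considered here, the condition $D>\beta$ is nevertheless sufficient.

\begin{theorem}
\label{thm:blind}
Let $\mu$ be unlocked, $N\ge1$, and $0\le\beta<D$, and put $c=(1-\beta/D)/(14N)$. Consider signals $f\in\cB$ with spectrum in $S_\mu$. For $\tilde f\in\mathcal C_{N,\beta}$ write $e_n=|t_n(\tilde f)-t_n(f)|$.

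(i) For every $\eta>0$ there are a neighborhood $\cU$ of $\mu$ and a number $R_0$ such that, if $R\ge R_0$ and $\mu_{f,m,R}\in\cU$, then
\begin{equation}
\label{eq:blind}
|\tilde f(t)-f(t)|\le2\alpha e^{\eta R}\max_{|n-m|\le R}e_n+2Ae^{-cR}
\end{equation}
for all $\tilde f\in\mathcal C_{N,\beta}$ and $|t-m/D|\le1/D$.

(ii) If $f$ is uniformly typical for $\mu$, there is a constant $C(f)$ such that, for all $\tilde f\in\mathcal C_{N,\beta}$,
\begin{equation}
\|\tilde f-f\|_\infty\le C(f)\sup_ne_n.
\end{equation}

(iii) If $\mu$ averages quickly, then for almost every $f$ there is a constant $C(f)$ such that, for all $\tilde f\in\mathcal C_{N,\beta}$,
\begin{equation}
\sup_{|t|\le1/D}|\tilde f(t)-f(t)|\le C(f)\sup_ne^{-\sqrt{|n|}}\,e_n.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:blind}. It shows that the bands of any candidate with nearly correct codes must nearly cover $S_\mu$. The error then occupies a bandwidth close to $\beta$. There is no conflict with the factor of two in \cite{ME}, which concerns recovery of all signals in the class. Here the competitor $\tilde f$ is arbitrary, but $f$ is typical for a source.

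\subsection{Finite Timing Precision}
Suppose that $\mu$ is unlocked and carried by $\mathcal C_{N,\beta}$, with $\beta<D$. Let each code be recorded with error at most $2^{-b}/D$. By (\ref{eq:spacing}), this takes $b+\mathcal O(1)$ bits per code. To estimate $f$ near time $m/D$, put $R=\lceil(b\log2)/c\rceil$. Select any $\tilde f\in\mathcal C_{N,\beta}$ whose codes are within $2^{-b}/D$ of the recorded ones for $|n-m|\le R$. The true signal is one such candidate, and the rule uses neither $\mu$ nor the band positions.

For every $\eta>0$, inequality (\ref{eq:blind}) almost surely applies to all large $b$. It bounds the error by a constant times $2^{-(1-\eta/c)b}$. Hence, almost surely and for every fixed $m$,
\begin{equation}
\sup_{|t-m/D|\le1/D}|\tilde f(t)-f(t)|\le2^{-(1-o(1))b},\quad b\to\infty.
\end{equation}
The decoder reads $\mathcal O(b)$ codes, and its error bound improves asymptotically by $6$ dB per timing bit.

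\section{Role of the Hypotheses}
\label{sec:limits}
The rate cannot be lowered. If $\mu$ is unlocked and $|S|>D$, then almost surely a nonzero element of $PW_S$ vanishes at every code. This is shown at the end of Appendix~\ref{app:alias}.

Some condition against locking is necessary. If $f$ has period $q/D$ for a positive integer $q$, then $t_{n+q}=t_n+q/D$. The trigonometric polynomial $\prod_{n=1}^q\sin(\pi D(t-t_n)/q)$ then vanishes at every code. Its product with a narrowband pulse violates (\ref{eq:frame}) for spectra of arbitrarily small measure. Aperiodicity is not a sufficient substitute: every bandpass signal $a(t)\sin(2\pi Dt)$ in $\cB$ has the same codes as the zero signal.

For random sources, a constant that is uniform in time cannot be expected in general. If the zero signal belongs to the support of an unlocked $\mu$, then almost every $f$ has translates $T^{m_k}f\to0$. For a narrowband Schwartz pulse $\psi$, the functions $\sin(\pi Dt)\psi(t-m_k/D)$ then violate (\ref{eq:sup}).

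Finally, the proofs give no numerical values for $\cU$, $R_0$, or the Lipschitz constants. They do not cover unbounded sources, and we make no claim about the computational cost of the blind decoder.

\section{Conclusion}
For bounded, bandlimited, unlocked sources, a single delta-ramp encoder admits stable reconstruction at every code rate above the occupied bandwidth. This remains true when a bounded number of bands have unknown positions. Stability takes the form of a finite-window inequality in general, a local Lipschitz bound for quickly averaging sources, and a uniform Lipschitz bound for uniformly typical signals. Effective constants and efficient blind decoders remain open.

\appendices

\section{Proof of Proposition \ref{prop:alias}}
\label{app:alias}
In all appendices we replace $f(t)$ by $f(t/D)/\Delta$. Thus $\alpha=\Delta=D=1$, $A\sigma<1$, and $T=T_1$. We write $g(z)=g_f(z)=z+f(z)$, so that
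\begin{equation}
\label{eq:cov}
g_{T_sf}(z-s)=g_f(z)-s.
\end{equation}
Expectations are taken with respect to $\mu$.

\subsection{Branching of the Inverse Function}
We use the following classical facts about a nonconstant entire function $G$ \cite{Nevanlinna}, \cite[Ch.~8]{Hayman}.
\begin{itemize}
\item (Lindel\"of) If $G$ is bounded in a region between two simple curves tending to infinity and has a limit along each, the limits are equal.
\item (Denjoy--Carleman--Ahlfors) If $G$ has order at most one, each set $\{|G|>C\}$ has at most two components.
\item $G$ is a covering map over the complement of the closure of its critical values and finite asymptotic values.
\item (Second main theorem) If $G$ has finite order and $a_1,\dots,a_q\in\C$ are distinct, then
\[
(q-1)\mathsf T(r)\le\sum_{j=1}^q\overline{\mathsf N}(r,a_j)+\mathcal O(\log r).
\]
Here $\mathsf T$ is the Nevanlinna characteristic, and $\overline{\mathsf N}(r,a)$ is the integrated counting function of the distinct solutions of $G=a$.
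\end{itemize}
For a Borel set $H\subset\C$, let $\lambda(H)$ be the expected number of critical values of $g$ in $H$.

\begin{lemma}
\label{lem:branch}
(a) There is an $a>0$ such that, for every $f\in\cB$, the real inverse of $g$ extends holomorphically to $|\im w|<a$.

(b) The measure $\lambda$ is locally finite and vanishes on every nonhorizontal segment.

(c) Almost surely the critical values of $g$ form a closed discrete set, and $g$ is a covering map over its complement.

(d) If $f$ is nonconstant, an entire function of exponential type that vanishes on $g^{-1}(n)\subset\C$ for infinitely many integers $n$ is zero.
\end{lemma}
\begin{IEEEproof}
(a) This is the strip found in \cite{MLO}; we give a short argument. Since $|f'(z)|\le A\sigma e^{\sigma|\im z|}$, there are $r>0$ and $q<1$ with $|f'|\le q$ on $|\im z|\le r$. If $|\im w|<(1-q)r$, then $z\mapsto w-f(z)$ is a contraction of that strip into itself. Its fixed point is holomorphic in $w$.

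(b) We have $|g'(z)|\le2e^{\sigma|\im z|}$ and $g'(0)\ge1-A\sigma$. By Jensen's formula, $g'$ has at most $C+e\sigma r$ zeros in $|z|\le r$, with $C$ independent of $f$. Apply this to a disk of radius $r+h$ containing $[-r,r)\times[-h,h]$. Take expectations, and let $r\to\infty$ and then $h\to\infty$. By stationarity, the expected number of critical points with $0\le\re z<1$ is at most $e\sigma/2$.

Let $b(j,k)$ be the expected number of critical points with $\re z\in[j,j+1)$ and $\re g(z)\in[k,k+1)$. By (\ref{eq:cov}), $b(j,0)=b(0,-j)$. Summing over $j$ gives $\lambda\{0\le\re w<1\}\le e\sigma/2$. Also by (\ref{eq:cov}), $\lambda$ is invariant under real translations. A nonhorizontal segment has infinitely many disjoint real translates in a bounded set, so its measure is zero.

(c) By (b), it suffices to exclude finite asymptotic values. Suppose that $g$ has a finite limit along a curve $\Gamma$ tending to infinity. Since $|g|\to\infty$ on $\R$ and $g$ is real, we may take $\Gamma$ to be simple, to start at $0$, and otherwise to lie in the upper half-plane. The entire function $G(z)=(g(z)-g(0))/z$ tends to $1$ along both real half-axes. It tends to $0$ along $\Gamma$ and its mirror image. By Lindel\"of's theorem, $G$ is unbounded in each of the four regions between these curves. Hence $\{|G|>C\}$ has at least four components for large $C$, which is impossible.

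(d) A nonconstant $f\in\cB$ has positive exponential type by Bernstein's inequality. Hence the characteristic of $g$ satisfies $\limsup\mathsf T(r)/r>0$. Suppose that a nonzero function of exponential type vanishes on the disjoint fibers over $n_1,\dots,n_q$. Jensen's formula gives $\sum_j\overline{\mathsf N}(r,n_j)\le Cr$ for large $r$, with $C$ independent of $q$. For large $q$ this contradicts the second main theorem.
\end{IEEEproof}

\subsection{Dimension per Unit Time}
Let $\mathcal M$ be the von Neumann algebra of essentially bounded measurable fields $f\mapsto Y(f)$ of operators on $L^2(\R)$ that satisfy $Y(Tf)=TY(f)T^{-1}$. Let $\chi_k$ denote the indicator of $[k,k+1)$ and the corresponding multiplication operator. For $Y\ge0$ put
\begin{equation}
\label{eq:trace}
\tau(Y)=\E\Tr(\chi_0Y\chi_0).
\end{equation}
By stationarity, any other unit interval gives the same value. Moreover,
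\[
\tau(Y^*Y)=\sum_k\E\|\chi_kY\chi_0\|_{\rm HS}^2=\sum_k\E\|\chi_0Y\chi_{-k}\|_{\rm HS}^2,
\]
which equals $\tau(YY^*)$. Thus $\tau$ is a faithful normal trace.

If the projections onto a field $K$ of closed subspaces belong to $\mathcal M$, we call their trace $\dim K$. We use the standard properties of this dimension \cite[Ch.~V]{Takesaki}. It is monotone, and subadditive under closed sums. It is continuous along monotone sequences inside a field of finite dimension. Nested fields of equal finite dimension coincide almost surely. For $Y\in\mathcal M$, polar decomposition gives
\begin{equation}
\label{eq:rank}
\dim K=\dim(K\cap\ker Y)+\dim\overline{YK}.
\end{equation}
Directly from (\ref{eq:trace}), $\dim PW_S=|S|$. We identify $\ell^2(\Z)$ with the closed span of the functions $\chi_n$, which has dimension one.

Choose $\epsilon>0$ with $|S^{2\epsilon}|+4\epsilon<1$, and set
\begin{align*}
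V(f)&=\overline{PW_{S^\epsilon}+f\cdot PW_{[-\epsilon,\epsilon]}},\\
V^+(f)&=\overline{PW_{S^{2\epsilon}}+f\cdot PW_{[-2\epsilon,2\epsilon]}}.
\end{align*}
These spaces lie in a fixed Paley--Wiener space, and $V(T_sf)=T_sV(f)$ for all real $s$. By (\ref{eq:rank}) and the definitions,
\begin{equation}
\label{eq:guard}
\dim V^+<1,\qquad e^{i2\pi\xi t}V\subset V^+\quad(|\xi|\le\epsilon).
\end{equation}
Multiplication by a nonzero $\psi\in PW_{[-\epsilon,\epsilon]}$ maps $B_S+\C f$ injectively into $V$. It therefore suffices to prove that, almost surely, no nonzero element of $V$ vanishes at all the codes.

\subsection{Continuation of the Sampling Points}
For $u\in\C$ let
\[
\cX_u=\{(f,z)\in\cB\times\C:g_f(z)=u\}.
\]
For Borel $Z\subset\cX_u$ put $\omega(Z)=\E\#\{z:(f,z)\in Z\}$. By compactness of $\cB$ and Hurwitz's theorem, the number of solutions of $g_f=u$ in a given disk is bounded independently of $f$. Hence $\omega$ is a Radon measure on $\cX_u$. The set $Z$ defines the sampling set
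\[
Z[f]=\{z+n:n\in\Z,\ (T^nf,z)\in Z\}\subset g_f^{-1}(u+\Z).
\]
Let $K(Z)$ be the field of functions in $V(f)$ that vanish on $Z[f]$, and let $\kappa(Z)=\dim K(Z)$. We need two properties of $\kappa$.

First, for $Z,Z'\subset\cX_u$,
\begin{equation}
\label{eq:lipkappa}
|\kappa(Z)-\kappa(Z')|\le\omega(Z\setminus Z')+\omega(Z'\setminus Z).
\end{equation}
Indeed, suppose that $Z''$ contains at most one point $z$ for each $f$, and that these points are bounded. Sampling on $Z''[f]$ is then a bounded operator on $V$ by the Plancherel--P\'olya inequality. Its range lies in the span of the $\chi_n$ over the occupied levels, which has dimension $\omega(Z'')$. So (\ref{eq:rank}) gives $\kappa(Z\cup Z'')\ge\kappa(Z)-\omega(Z'')$. Every Borel subset of $\cX_u$ is a countable disjoint union of such sets, and (\ref{eq:lipkappa}) follows.

Second, for real $s$ the map $\Theta_s(f,z)=(T_sf,z-s)$ takes $\cX_u$ onto $\cX_{u-s}$ and preserves $\omega$. We have $K(\Theta_sZ)(T_sf)=T_sK(Z)(f)$. Since $\mu$ is invariant under $T_s$, and (\ref{eq:trace}) may be computed on any unit interval,
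\begin{equation}
\label{eq:shiftkappa}
\kappa(\Theta_sZ)=\kappa(Z).
\end{equation}

Call a polygonal path \emph{admissible} if it has no horizontal edge. Let $\gamma$ be such a path from $u$ to $v$. By Lemma~\ref{lem:branch}, almost surely every path $\gamma+n$ avoids the critical values and lifts under $g$ from every point above its start. Following the lifts carries $Z\subset\cX_u$ to a set $\gamma Z\subset\cX_v$.

\begin{lemma}
\label{lem:transport}
For every admissible $\gamma$ and every Borel $Z\subset\cX_u$, we have $\kappa(\gamma Z)=\kappa(Z)$.
\end{lemma}
\begin{IEEEproof}
It suffices to treat one segment. Let $Z_L$ consist of those $(f,z)\in Z$ for which the branch $\zeta$ of $g_f^{-1}$ with $\zeta(u)=z$ is holomorphic, and bounded by $L$, on the open $1/L$-neighborhood $O$ of the segment. These sets increase to $Z$ up to a null set. By continuity of dimension, we may assume $Z=Z_L$. For $w\in O$, let $Z(w)\subset\cX_w$ be the set of pairs $(f,\zeta(w))$. We show that $k(w)=\kappa(Z(w))$ is constant on $O$.

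\textit{Step 1.} Fix $w_1\in O$. We claim that $k(w)\le k(w_1)$ outside a polar set.

Let $E(w)$ project onto $V$ and then sample on $Z(w)[f]$, with the points indexed by $Z[f]$. The points on level $n$ are boundedly many and lie within distance $L$ of $n$. So $E(w)$ is bounded uniformly in $f$ and $w$. By Cauchy's estimates, $F(w)=E(w_1)^*E(w)$ is a norm-holomorphic function with values in $\mathcal M$.

Let $P$ be the spectral projection of $F(w_1)$ for $[1/j,\infty)$, and put $G(w)=PF(w)P$. The range of $P$ lies in $V$, so $P\mathcal MP$ has finite trace. In this algebra, for $\delta>0$, differentiation gives
\begin{multline*}
\partial\bar\partial\,\tau\log(\delta+G^*G)\\
=\delta\,\tau\big((\delta+G^*G)^{-1}(G')^*(\delta+GG^*)^{-1}G'\big)\ge0,
\end{multline*}
as in \cite{Brown}. When $\delta\downarrow0$, the functions $\tau\log(\delta+G^*G)$ decrease to a limit that is finite at $w_1$. The limit is therefore subharmonic, and finite outside a polar set \cite{Ransford}.

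Where it is finite, $G(w)$ is injective on the range of $P$. Then $1-P$ is injective on $K(Z(w))$, and (\ref{eq:rank}) gives $k(w)\le\dim V-\tau(P)$. The right side tends to $k(w_1)$ as $j\to\infty$. A countable union of Borel polar sets is polar, so the claim follows.

\textit{Step 2.} We claim that $k(w+s)\to k(w)$ as the real number $s$ tends to zero. The maps
\[
\Phi_s(f,\zeta(w))=\Theta_s(f,\zeta(w+s))
\]
are $\omega$-preserving injections of $Z(w)$ into $\cX_w$, and they tend pointwise to the identity. The set $Z(w)$ has finite measure. Given $\delta>0$, choose an open $H\supset Z(w)$ with $\omega(H\setminus Z(w))<\delta$. By dominated convergence, $\omega(\Phi_sZ(w)\setminus H)\to0$. It follows that $\omega(\Phi_sZ(w)\setminus Z(w))\to0$. The opposite difference has the same measure. Now (\ref{eq:shiftkappa}) and (\ref{eq:lipkappa}) give $k(w+s)=\kappa(\Phi_sZ(w))\to k(w)$.

\textit{Step 3.} A polar set meets each line in a set of length zero \cite{Ransford}. Steps 1 and 2 therefore give $k(w)\le k(w_1)$ for all $w,w_1\in O$.
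\end{IEEEproof}

\subsection{Completion of the Proof}
The following lemma is a simple case of the classical gap theorems \cite{Levinson}. A related use of Jensen's formula appears in \cite{BFLT}.

\begin{lemma}
\label{lem:gap}
Let $(a_n)\in\ell^1$ be supported on a set of integers of density less than $2\epsilon$. If $\sum_na_ne^{i2\pi\xi t_n}=0$ for $|\xi|\le\epsilon$, then all $a_n$ are zero.
\end{lemma}
\begin{IEEEproof}
Put $H(z)=\sum_na_n/(z-t_n)$. For $\im z>0$ we have $1/(z-t)=-2\pi i\int_0^\infty e^{i2\pi\xi(z-t)}\,\mathrm d\xi$, and there is a similar formula for $\im z<0$. Hence
\[
|H(x+iy)|\le\|a\|_1e^{-2\pi\epsilon|y|}/|y|.
\]
The mean of $\log|H|$ on $|z|=r$ is thus at most $-4\epsilon r+\mathcal O(1)$. If the support has density $\rho$, then $H$ has at most $2\rho r+o(r)$ poles in $|z|\le r$. Unless $H\equiv0$, Jensen's formula bounds the same mean below by $-2\rho r-o(r)$. Since $\rho<2\epsilon$, we conclude that $H\equiv0$.
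\end{IEEEproof}

We now prove the proposition in three steps.

\textit{Step 1: Sparse sets of codes are redundant.} Let $\mathcal R\subset\ell^2(\Z)$ be the closure of the sequences $(d(t_n))$ with $d\in V^+$. By (\ref{eq:rank}) and (\ref{eq:guard}), $\dim\mathcal R<1$. Hence
\[
Z=\{(f,t_0(f)):\chi_0\notin\mathcal R(f)\}\subset\cX_0
\]
has positive measure. By ergodicity, $Z[f]$ is almost surely an infinite set of codes. It consists of those $t_n$ for which some sequence $b\perp\mathcal R$ has $b_n\ne0$.

Let $J\subset\Z$ have density less than $2\epsilon$. Suppose that $d\in V$ vanishes at every $t_n\in Z[f]$ with $n\notin J$. For $b\perp\mathcal R$, the sequence $a_n=\overline{b_n}d(t_n)$ is summable and supported on $J$. By (\ref{eq:guard}), it satisfies the hypothesis of Lemma~\ref{lem:gap}, so it is zero. Thus $d$ vanishes on all of $Z[f]$.

\textit{Step 2: Loops preserve the kernel.} Call an admissible loop $\gamma$ based at $0$ \emph{neutral} if $K(\gamma Z)=K(Z)$ almost surely. A concatenation of neutral loops $\gamma,\gamma'$ is neutral. Indeed, $Z$, $\gamma Z$, and $Z\cup\gamma Z$ have the same value of $\kappa$. By Lemma~\ref{lem:transport}, so do their images under $\gamma'$. This forces $K(\gamma'\gamma Z)=K(\gamma'Z)=K(Z)$.

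Let $\gamma$ be an admissible loop bounding a closed triangle $\mathcal T$ with a vertex at $0$. If $\mathcal T$ lies in the strip of Lemma~\ref{lem:branch}(a), then $\gamma Z=Z$. Suppose instead that $\lambda(\mathcal T)<2\epsilon$. Let $J$ be the set of $n$ for which $\mathcal T+n$ contains a critical value. Since $\mu$ is ergodic under $T$, this set almost surely has a density, which is at most $\lambda(\mathcal T)$. For $n\notin J$, the lift of $\gamma+n$ starting at $t_n$ returns to $t_n$. Step 1 gives $K(\gamma Z)\subset K(Z)$, and Lemma~\ref{lem:transport} gives equality. In both cases $\gamma$ is neutral.

Now take any admissible loop at $0$ whose other vertices are nonreal. After inserting segments that are traversed forward and back, it is a concatenation of triangular loops $0\to p\to q\to0$. Let $w\in[p,q]$. If $w$ is real, the segment $[0,w]$ has a neighborhood inside the strip. Otherwise it has a neighborhood of $\lambda$-measure less than $2\epsilon$, by Lemma~\ref{lem:branch}(b). By compactness, a sufficiently fine partition of $[p,q]$ at nonreal points splits the triangle into triangles of the two kinds above. The loop is therefore neutral.

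\textit{Step 3: The kernel is zero.} Almost surely, $K(\gamma Z)=K(Z)$ holds simultaneously for all the loops of Step 2 with rational vertices. Also, almost surely no integer is a critical value. Fix such an $f$, a code $t_n\in Z[f]$, and any $z\in\C$ with $g(z)=n$.

Join $t_n$ to $z$ by a path that avoids the critical points. Its image under $g$ is a loop at $n$, and every sufficiently close loop at $n$ has a lift with the same endpoints. We can choose that loop to be $\gamma+n$, with $\gamma$ one of our rational loops. Thus $z\in(\gamma Z)[f]$.

Every $d\in K(Z)$ consequently vanishes on the whole fiber $g^{-1}(n)$ for infinitely many $n$. By Lemma~\ref{lem:branch}(d), $d=0$. Since $Z[f]$ is a set of codes, the proposition follows.\hfill$\square$

For the converse stated in Section~\ref{sec:limits}, let $|S|>1$. By (\ref{eq:rank}), the functions in $PW_S$ that vanish at all codes form a field of dimension at least $|S|-1>0$. By ergodicity, this field is almost surely nonzero.

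\section{Proof of Theorem \ref{thm:window}}
\label{app:window}
We may assume $m=0$ and $\eta\le c=\epsilon/2$. Choose $W$ with $S^\epsilon\subset[-W,W]$, and then $0<\theta<\epsilon/2$ so small that
\begin{equation}
\label{eq:theta}
\theta\big(2\pi W+\log(1+1/\theta)\big)<\eta/2.
\end{equation}

\textit{Step 1: An upper bound for a trace.} Let $\Pi$ be the projection onto $PW_{S^\epsilon}$, and let $E_fv=((\Pi v)(t_n))_n$. The Plancherel--P\'olya inequality gives a constant $C_0$ with
\[
\sum_n\sup_{|s-n|\le A}|(\Pi v)(s)|^2\le C_0\|v\|_2^2.
\]
Hence $\|E_f\|^2\le C_0$, and $E_f$ is strongly continuous in $f$ by dominated convergence. The same holds for $E_f^*$, as one sees on finitely supported sequences. Put
\[
Q_f=\Pi-C_0^{-1}E_f^*E_f,\qquad\varphi_p(f)=\Tr(\chi_0Q_f^{\,p}\chi_0).
\]
We have $0\le Q_f\le\Pi$, and $\Pi\chi_0$ is Hilbert--Schmidt. So each $\varphi_p$ is continuous on $\cB$ and bounded by $|S^\epsilon|$.

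As $p\to\infty$, $Q_f^{\,p}$ decreases to the projection onto the functions in $PW_{S^\epsilon}$ that vanish at all codes. By Proposition~\ref{prop:alias}, $\varphi_p\downarrow0$ almost surely. Fix $p$ with $\E\varphi_p<\theta/8$. Let $\cU$ be the open set of laws under which $\varphi_p$ has mean less than $\theta/8$. Let $\chi$ be the indicator of $[-R,R+1)$. If $\mu_{f,0,R}\in\cU$, then
\begin{equation}
\label{eq:upper}
\Tr(\chi Q_f^{\,p}\chi)=\sum_{|j|\le R}\varphi_p(T^jf)<\frac{\theta R}2.
\end{equation}

\textit{Step 2: One bad function produces many.} Suppose that (\ref{eq:window}) fails for some $d\in B_S$ and $|t|\le1$. Normalize $d$ so that $d(t)=1$. Then
\begin{equation}
\label{eq:bad}
\max_{|n|\le R}|d(t_n)|<e^{-\eta R},\qquad\|d\|_\infty<e^{\epsilon R/2}.
\end{equation}
Below, $R$ is assumed larger than a threshold that does not depend on $f$, $d$, or $t$. Put $M=\lfloor\epsilon R\rfloor$ and $\ell=\lceil\theta R\rceil$, so that $\ell\le M-1$. Define
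\[
\psi(s)=\left(\frac{\sin(2e(s-t)/R)}{2e(s-t)/R}\right)^{M}
\]
and $y(s)=\max\{1,2|s-t|/R\}$. The type of $\psi$ is at most $2e\epsilon<2\pi\epsilon$. On the real line $|\psi|\le1$, and $|\psi(s)|\le e^{-M}y(s)^{-M}$ when $|s-t|\ge R/2$. Consequently,
\[
\mathcal H=\{d\psi q:q\text{ a polynomial of degree}<\ell\}
\]
is a subspace of $PW_{S^\epsilon}$ of linear dimension $\ell$.

Let $v=d\psi q\in\mathcal H$ with $\|v\|_2=1$. Since $|S^\epsilon|<1$, Fourier inversion gives $|v(z)|\le e^{2\pi W|\im z|}$. Write $q(z)=q_0\prod_j(z-z_j)$. The geometric mean of $|q|$ on the circle $|z-t|=\ell$ is
\[
\mathfrak m=|q_0|\prod_j\max\{\ell,|z_j-t|\}.
\]
The geometric mean of $|d\psi|$ on that circle is at least $|d(t)\psi(t)|=1$. Hence $\mathfrak m\le e^{2\pi W\ell}$. For real $s$, using (\ref{eq:theta}), we obtain
\begin{align*}
|q(s)|&\le\mathfrak m\,(1+|s-t|/\ell)^\ell\\
&\le\big(e^{2\pi W}(1+1/\theta)\big)^\ell y(s)^\ell\le e^{\eta R/2}y(s)^\ell.
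\end{align*}

A code with $|t_n-t|\le R/2$ has $|n|\le R$, so (\ref{eq:bad}) gives $|v(t_n)|\le e^{-\eta R/2}$. For $|s-t|\ge R/2$, it gives
\[
|v(s)|\le e^{\epsilon R/2-M+\eta R/2}\,y(s)^{\ell-M}\le\frac{e^{1-\eta R/2}}{y(s)}.
\]
The codes are separated by at least $1/2$. Summing and integrating these bounds, we find an absolute constant $C$ such that
\begin{equation}
\label{eq:small}
\|E_fv\|^2+\|v-\chi v\|_2^2\le CRe^{-\eta R}
\end{equation}
for every unit vector $v\in\mathcal H$.

\textit{Step 3: A lower bound for the trace.} For such $v$,
\[
\|v-Q_f^{\,p}v\|\le p\|v-Q_fv\|\le pC_0^{-1/2}\|E_fv\|.
\]
Since $p$ is fixed, (\ref{eq:small}) shows that $\langle\chi Q_f^{\,p}\chi v,v\rangle\ge1/2$ for large $R$. Summing over an orthonormal basis of $\mathcal H$ gives $\Tr(\chi Q_f^{\,p}\chi)\ge\ell/2\ge\theta R/2$. This contradicts (\ref{eq:upper}).\hfill$\square$

\section{Proof of Theorem \ref{thm:lip}}
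\label{app:lip}
Choose $\epsilon>0$ with $|S^{2\epsilon}|<1$. Apply Theorem~\ref{thm:window} to the set $S^\epsilon$ with $\eta=1$, and enlarge $R_0$ so that $e^{-cR_0}\le1/2$. Suppose that every $m$ has a radius $R_m\ge R_0$ with $\mu_{f,m,R_m}\in\cU$. Taking the supremum of (\ref{eq:window}) over $t$ and $m$ gives
\begin{equation}
\label{eq:absorb}
\|v\|_\infty\le2\sup_m\max_{|n-m|\le R_m}e^{R_m}|v(t_n)|,\quad v\in B_{S^\epsilon}.
\end{equation}

We also fix the window
\[
\Psi(s)=\prod_{k\ge1}\frac{\sin(\delta k^{-4/3}s)}{\delta k^{-4/3}s}.
\]
For small $\delta>0$, its spectrum lies in $[-\epsilon,\epsilon]$ and $\Psi\ge1/2$ on $[-1,1]$. Each factor with $\delta k^{-4/3}|s|\ge e$ has modulus at most $1/e$. Thus $|\Psi(s)|\le\exp(1-(\delta|s|/e)^{3/4})$.

(i) For a uniformly typical signal, $R_m$ can be chosen independent of $m$. Then (\ref{eq:absorb}) gives (\ref{eq:sup}). For $d\in PW_S$, apply (\ref{eq:absorb}) to $v=d\,\Psi(\cdot-t)$. This gives
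\[
|d(t)|^2\le C\sum_n|d(t_n)|^2|\Psi(t_n-t)|^2,
\]
and integration in $t$ proves (\ref{eq:frame}).

(ii) The window with center $m\ne0$ and radius $\lceil\sqrt{|m|}\rceil$ has empirical law outside $\cU$ with probability $\mathcal O(|m|^{-3/2})$. By the Borel--Cantelli lemma, we may almost surely use this radius for all but finitely many $m$. Birkhoff's theorem supplies finite radii for the others. The decay of $\Psi$ now gives
\[
e^{R_m}|\Psi(t_n)|\le C(f)e^{-\sqrt{|n|}}\quad\text{whenever }|n-m|\le R_m.
\]
Applying (\ref{eq:absorb}) to $v=d\Psi$ proves (\ref{eq:local}).\hfill$\square$

\section{Proof of Theorem \ref{thm:blind}}
\label{app:blind}
By a \emph{band pattern} we mean a union of $N$ nonempty closed intervals in $[-\sigma/2\pi,\sigma/2\pi]$ whose lengths sum to at most $\beta$. Intervals of length zero are allowed.

\begin{lemma}
\label{lem:support}
For every $\epsilon>0$ there are a neighborhood $\cU_1$ of $\mu$ and numbers $R_1,\delta>0$ with the following property. Let $f,\tilde f\in\cB$, and let the spectrum of $\tilde f$ lie in a band pattern $\Sigma$. If $R\ge R_1$, $\mu_{f,m,R}\in\cU_1$, and
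\begin{equation}
\label{eq:fit}
\max_{|n-m|\le R}|(\tilde f-f)(t_n(f))|\le\delta,
\end{equation}
then $S_\mu\subset\Sigma^\epsilon$.
\end{lemma}
\begin{IEEEproof}
Suppose not. After translation, there are counterexamples $f_k,\tilde f_k,\Sigma_k$ with $m=0$, $R_k\to\infty$, $\mu_{f_k,0,R_k}\to\mu$, and $\delta_k\to0$. Along a subsequence, the endpoints of $\Sigma_k$ converge to those of a band pattern $\Sigma$. Since $\Sigma\subset\Sigma_k^\epsilon$ for large $k$, we have $S_\mu\not\subset\Sigma$.

Along a further subsequence, the laws
\[
\frac1{2R_k+1}\sum_{|j|\le R_k}\delta_{(T^jf_k,\,T^j\tilde f_k)}
\]
converge to a law $\nu$ on $\cB\times\cB$ with first marginal $\mu$. For each $r>0$, the set $\cB\cap B_{\Sigma^r}$ is closed and eventually contains all translates of $\tilde f_k$. Hence $\tilde f\in B_\Sigma$ for $\nu$-almost every pair $(f,\tilde f)$.

For each $n$, the function $|(\tilde f-f)(t_n(f))|$ is continuous on $\cB\times\cB$. It is at most $\delta_k$ at all but $|n|$ of the $2R_k+1$ pairs above, so its $\nu$-integral is zero. Thus $\tilde f-f$ vanishes at all codes of $f$, $\nu$-almost surely. Since $|\Sigma|\le\beta<1$, Proposition~\ref{prop:alias} gives $f=\tilde f\in B_\Sigma$ almost surely. So $S_\mu\subset\Sigma$, a contradiction.
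\end{IEEEproof}

Take $\epsilon=(1-\beta)/(7N)$. For each band pattern, widen every interval by $\epsilon$ on both sides and round its endpoints outward to $\epsilon\Z$. This produces a finite family $\mathcal S$ of compact sets, and each $S\in\mathcal S$ satisfies
\[
|S^\epsilon|\le\beta+6N\epsilon<1.
\]
Theorems~\ref{thm:window} and~\ref{thm:lip} therefore hold for all $S\in\mathcal S$ with common neighborhoods and constants. The truncation exponent is $c=\epsilon/2=(1-\beta)/(14N)$.

Let $d=\tilde f-f$. Since $g_f(t_n(f))=n=g_{\tilde f}(t_n(\tilde f))$ and $0<g_{\tilde f}'\le2$, we have
\begin{equation}
\label{eq:timing}
|d(t_n(f))|\le2e_n.
\end{equation}
Consider a window with $R\ge R_1$ and $\mu_{f,m,R}\in\cU_1$. There are two cases.

If (\ref{eq:fit}) holds, Lemma~\ref{lem:support} and the assumption on the spectrum of $f$ show that $d\in B_S$ for some $S\in\mathcal S$. Theorems~\ref{thm:window} and~\ref{thm:lip} then apply to $d$. If (\ref{eq:fit}) fails, then
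\begin{equation}
\label{eq:trivial}
\|d\|_\infty\le2A\le\frac{2A}{\delta}\max_{|n-m|\le R}|d(t_n(f))|.
\end{equation}

For (i), take $\cU\subset\cU_1$ and $R_0\ge R_1$ with $e^{\eta R_0}\ge2A/\delta$. Then (\ref{eq:window}) holds for $d$ in both cases, and (\ref{eq:timing}) gives (\ref{eq:blind}). For (ii) and (iii), fix one window centered at $0$ with $R\ge R_1$ and $\mu_{f,0,R}\in\cU_1$. Such a window exists for every uniformly typical $f$ and for almost every $f$, and it does not depend on $\tilde f$. The estimates follow from (\ref{eq:timing}), together with Theorem~\ref{thm:lip} in the first case and (\ref{eq:trivial}) in the second.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE}, vol.~37, no.~1, pp. 10--21, 1949.

\bibitem{Landau}
H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, pp. 37--52, 1967.

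\bibitem{OU}
A.~Olevskii and A.~Ulanovskii, ``Universal sampling and interpolation of band-limited signals,'' \emph{Geom. Funct. Anal.}, vol.~18, pp. 1029--1052, 2008.

\bibitem{MM}
B.~Matei and Y.~Meyer, ``Simple quasicrystals are sets of stable sampling,'' \emph{Complex Var. Elliptic Equ.}, vol.~55, pp. 947--964, 2010.

\bibitem{BFLT}
S.~Bertolini, E.~Florit-Simon, L.~Liehr, and M.~A. Taylor, ``Universal completeness of exponentials,'' arXiv:2609.20805, 2026.

\bibitem{FB}
P.~Feng and Y.~Bresler, ``Spectrum-blind minimum-rate sampling and reconstruction of multiband signals,'' in \emph{Proc. IEEE ICASSP}, 1996, pp. 1688--1691.

\bibitem{ME}
M.~Mishali and Y.~C. Eldar, ``Blind multiband signal reconstruction: Compressed sensing for analog signals,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~3, pp. 993--1009, 2009.

\bibitem{XW}
D.~Xiao and J.~Wang, ``Sub-Nyquist sampling for reaching theoretical minimal sampling rate boundary,'' arXiv:2604.24434, 2026.

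\bibitem{SS}
H.~S. Shapiro and R.~A. Silverman, ``Alias-free sampling of random noise,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~8, no.~2, pp. 225--248, 1960.

\bibitem{LT}
A.~A. Lazar and L.~T. T\'oth, ``Perfect recovery and sensitivity analysis of time encoded bandlimited signals,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~51, no.~10, pp. 2060--2073, 2004.

\bibitem{NKE}
H.~Naaman, Y.~Kvich, and Y.~C. Eldar, ``Time-based sampling in shift-invariant spaces,'' arXiv:2611.38969, 2026.

\bibitem{LXC}
Z.~Liu, F.~Xi, and S.~Chen, ``Time encoding sampling of bandpass signals,'' arXiv:2301.12598, 2023.

\bibitem{Shao}
Y.~H. Shao, S.~Y. Chen, H.~Z. Yang, F.~Xi, H.~Hong, and Z.~Liu, ``Extraction of in-phase and quadrature components by time-encoding sampling,'' arXiv:2405.16889, 2024.

\bibitem{MLO}
P.~Mart\'inez-Nuevo, H.-Y. Lai, and A.~V. Oppenheim, ``Delta-ramp encoder for amplitude sampling and its interpretation as time encoding,'' \emph{IEEE Trans. Signal Process.}, 2019, doi:10.1109/TSP.2019.2904027; arXiv:1802.04672.

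\bibitem{Harris}
J.~Harris, ``The genus of space curves,'' \emph{Math. Ann.}, vol.~249, pp. 191--204, 1980.

\bibitem{Brown}
L.~G. Brown, ``Lidskii's theorem in the type II case,'' in \emph{Geometric Methods in Operator Algebras (Kyoto, 1983)}. Longman, 1986, pp. 1--35.

\bibitem{Nevanlinna}
R.~Nevanlinna, \emph{Analytic Functions}. Springer, 1970.

\bibitem{Hayman}
W.~K. Hayman, \emph{Subharmonic Functions}, vol.~2. Academic Press, 1989.

\bibitem{Takesaki}
M.~Takesaki, \emph{Theory of Operator Algebras I}. Springer, 1979.

\bibitem{Ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Levinson}
N.~Levinson, \emph{Gap and Density Theorems}. American Mathematical Society, 1940.

\end{thebibliography}
\end{document}
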